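# Note: The Worst-Case Cost of Answering Equivalence Queries by Random Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A *teacher* answers each Equivalence query before the next one is posed. It uses fresh random examples, and sees only whether each of them is a counterexample. We study the least worst-case sample size with which a teacher turns every learner needing at most $Q$ counterexamples into an $(\epsilon,\delta)$-PAC algorithm, for known $Q$ and $\epsilon\le 1/2$. When $Q\to\infty$ and $\delta=Q^{-\omega(1)}$, it is

$$\frac{(Q^{1/3}+\Lambda^{1/3})^3}{\epsilon},\qquad \Lambda=\frac12\,\ln\frac1\delta\cdot\ln^2\min\Big(Q,\ln\frac1\delta\Big),$$

up to a factor between $1-\epsilon-o(1)$ and $1+o(1)$ on the excess over $Q/\epsilon$. When $\delta=Q^{-a}$ for a fixed $a>0$, the excess is $Q^{\min(2/3,\,(1+a)/2)+o(1)}/\epsilon$.

## 1 Introduction

The usual way of running an Equivalence-query algorithm on random data is due to Angluin [Ang87]: test each hypothesis on fresh examples, return a counterexample if one appears, and accept otherwise. This takes $O(\frac Q\epsilon\ln\frac Q\delta)$ examples in the worst case. It is a direct replacement for the Equivalence oracle, as it never goes back to an old hypothesis or an old example.

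Later conversions save examples by giving up this property. Littlestone [Lit89] obtained $O(\frac1\epsilon(Q+\ln\frac1\delta))$ by keeping all hypotheses and choosing among them. Schuurmans and Greiner [SG95] test all past hypotheses in parallel. Gavaldà [Gav08] tuned their method to an *expected* sample size of $\frac Q\epsilon+O(\frac{Q^{2/3}}\epsilon\ln\frac Q\delta)$. A second term of order $\sqrt Q/\epsilon$, up to logarithmic factors, is possible even in the worst case if one keeps all hypotheses [CBG08]. The same holds if one keeps the sample and treats the learner as a stable compression scheme [BHMZ20, HK21, CG23]. The exponent $2/3$ may therefore look like an accident of one analysis.

In this note we ask how well a direct replacement for the oracle can do in the worst case. We know of no published bound for this problem of lower order than Angluin's. We show that the leading constant can be made $1$, and that for $\delta=Q^{-a}$ the exponent of the second term is exactly $2/3$ if and only if $a\ge1/3$. For $\epsilon\to0$ and $\ln Q\ll\ln\frac1\delta\ll Q/\ln^2Q$, we find the optimal sample size to be

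$$\frac Q\epsilon+\Big(\frac{3}{2^{1/3}}+o(1)\Big)\frac{Q^{2/3}}{\epsilon}\Big(\ln\frac1\delta\Big)^{1/3}\Big(\ln\ln\frac1\delta\Big)^{2/3}.$$

The closest techniques come from the problem of finding a good coin in an infinite pile. Grossman and Moshkovitz [GM16] introduced a rejection threshold that moves as a coin is tossed. Gong and Sellke [GS23] found the sharp budget, of order $\ln\frac1\delta(\ln\ln\frac1\delta)^2$, using a supermartingale for the upper bound and slowly deteriorating coins for the lower bound. We borrow these three ideas, and our term $\Lambda$ is the counterpart of their bound.

In their problem the coins are i.i.d., a fixed fraction is good by a fixed margin, and discarding a coin is free. Here the sequence is arbitrary, only its last member need be good, and each discard must wait for a counterexample. The cubic formula and the change of exponent at $\delta=Q^{-1/3}$ come from these differences.

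## 2 The Algorithm

A *learner* is an Equivalence-query algorithm that always proposes the target after at most $Q$ counterexamples. A *teacher* is a possibly randomized procedure that knows $Q,\epsilon,\delta$. While a query $h$ is pending, it may draw fresh examples, and is told only whether each is a counterexample to $h$. It may remember all these bits. Eventually it either *refutes* $h$ with one of the counterexamples drawn for $h$, or *accepts* $h$, which ends the run. It *fails* if the accepted hypothesis has error at least $\epsilon$.

Let $n^*$ be the least $n$ such that some teacher never draws more than $n$ examples and fails with probability at most $\delta$, for all learners, targets and distributions. We assume $\epsilon\le1/2$ throughout, and write

$$L=\ln\tfrac1\delta,\qquad M=\min(Q,L),\qquad \Lambda=\tfrac12L\ln^2M,\qquad V=(Q^{1/3}+\Lambda^{1/3})^3-Q.$$

Our teacher is given in Figure 1. It runs a much shortened version of Angluin's test, and *audits* the hypotheses that survive. The audit has parameters $y_0\in(0,1]$, $c\in[0,1/10]$ and integers $1\le t_0\le t_1$. It compares the empirical error with the threshold

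$$m_t=\epsilon\,y(t)^2,\qquad y(t)=\min\big(1,\ y_0+c\max(0,\ln(t/t_0))\big).$$

We write $p_0=\epsilon y_0^2$ for the initial threshold.

```
Algorithm Teach
for each query h
    draw up to w examples, stopping at the first counterexample;
    if one is found
        then refute h with it
        else (audit) for t := 1 to t_1
                draw an example;
                if more than t*m_t of these t examples are counterexamples
                    then refute h with the last one and go to the next query;
             accept h and stop
If an (n+1)th example is ever needed, accept the pending hypothesis and stop.
```

Figure 1: Algorithm `Teach`. Its parameters are set in Section 3.

**Theorem 1 (Sample size)** *For every $\alpha>0$ there is $M_0$ such that, if $M\ge M_0$, then $\epsilon n^*\le Q+(1+\alpha)V$. The deterministic teacher `Teach` achieves this bound.*

**Theorem 2 (Optimality)** *For every $\alpha>0$ there is $M_0$ such that, if $Q\ge M_0$ and $L\ge M_0\ln Q$, then $\epsilon n^*\ge Q+(1-\epsilon-\alpha)V$.*

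Some lower bound on $L/\ln Q$ is necessary in Theorem 2, as the next result shows.

**Theorem 3 (Polynomial confidence)** *Fix $a>0$ and let $\delta=Q^{-a}$. As $Q\to\infty$, uniformly in $\epsilon\le1/2$,*

$$\epsilon n^*=Q+Q^{\min(2/3,\,(1+a)/2)+o(1)}.$$

All proofs use the following reformulation. Whatever bits the teacher has seen, the counterexample it returns is a random example conditioned on being a counterexample. So the sequence of hypotheses can be generated in advance. Given that sequence, the teacher faces *coins* with fixed biases $p_1,\dots,p_Q$ and $p_{Q+1}=0$, the errors of the hypotheses. It may move to the next coin only after seeing a head on the current one.

Conversely, all such sequences occur. Take the uniform distribution on $[0,1]$, the empty target, and the learner that tries $[0,p_1],\dots,[0,p_Q],\emptyset$ in turn. Note that the biases cannot react to what the teacher does.

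We also use the functions $A(\gamma)=Q\gamma(2+\gamma)$ and $B(\gamma)=\Lambda(1+1/\gamma)^2$. Differentiation gives

$$V=\min_{\gamma>0}\,\big(A(\gamma)+B(\gamma)\big),\quad\text{attained at }\gamma=(\Lambda/Q)^{1/3}.\tag{1}$$

Here $A/\epsilon$ is the additional waiting time caused by $Q$ coins of bias $\epsilon/(1+\gamma)^2$, and $B/\epsilon$ will be the time lost in audits.

## 3 Proof of Theorem 1

We first describe a coin that follows the threshold. Let $r_t=tm_t-(t-1)m_{t-1}$, with $r_1=m_1$. Let $P_r$ be the law of independent tosses with biases $r_1,r_2,\dots$, and $P_p$ the law with constant bias $p$.

The derivative of $\epsilon u\,y(u)^2$ is $p_0$ before $t_0$, then $\epsilon(y(u)^2+2cy(u))$ until $y(u)$ reaches $1$, and then $\epsilon$. Hence

$$p_0\le r_t\le\min\big(\epsilon(y(t)+c)^2,\ \epsilon(1+2c)\big),$$

and $r_t$ is nondecreasing, except for at most two steps when $y$ reaches $1$.

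We use the following notation:

- $S_t$ is the number of heads in the first $t$ tosses, and $Z_t=S_t-tm_t$;
- $\mathrm{kl}$ is the binary relative entropy, and $\eta(p)=\ln\frac p{1-p}$;
- $K_t=\sum_{s\le t}\mathrm{kl}(r_s,m_t)$.

As $m_t$ is the mean of $r_1,\dots,r_t$, we have $\sum_{s\le t}\mathrm{kl}(r_s,p)=K_t+t\,\mathrm{kl}(m_t,p)$. Summation by parts then gives, for the first $t$ tosses,

$$\ln\frac{dP_r}{dP_p}=K_t+t\,\mathrm{kl}(m_t,p)+Z_t\big(\eta(r_t)-\eta(p)\big)-\sum_{s<t}Z_s\big(\eta(r_{s+1})-\eta(r_s)\big).\tag{2}$$

The three lemmas of this section are proved at its end.

**Lemma 1** *Suppose $c\to0$ and $t_0y_0\to\infty$. Then, uniformly in $t$:*

1. *$K_t\le(2+o(1))\,\epsilon c^2t/(1-\epsilon)$.*
2. *If also $c/y_0\to0$, then $K_t\ge(2-o(1))\,\epsilon c^2(t-t_0)$ whenever $y(t)<1$.*

**Lemma 2** *Suppose that $y_0$ is at least a positive constant, that $y(t_1)+c\le1$, and that $\lambda>0$ satisfies $K_t\ge\lambda(t-t_0)$ for $t\le t_1$. Let $T$ be the time at which the audit refutes, with $T=\infty$ if it accepts. Then:*

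1. *$P_p[T=\infty]\ge1-p/p_0$ for all $p$.*
2. *$P_p[T=\infty]=O\big(e^{-\lambda(t_1-t_0)}/\sqrt{\epsilon t_1}\big)$ for $p\ge\epsilon$.*
3. *$E_p[e^{\lambda T}-1;\,T<\infty]\le\zeta$ for all $p$, where $\zeta=O\big(e^{\lambda t_0}\sqrt{\lambda/\epsilon}\big)$.*

Fix $\alpha<1/10$. Asymptotic notation now refers to $M\to\infty$, with constants depending only on $\alpha$. Set

$$\gamma=\min\big((\Lambda/Q)^{1/3},1/\alpha\big),\qquad y_0=\frac1{1+\gamma},\qquad \Delta=1-y_0,\qquad k=\lceil M\ln M\rceil,$$

$$c=\frac\Delta{1+\ln k},\qquad \lambda=2(1-\alpha)\epsilon c^2,\qquad t_0=\Big\lceil\frac{2L}{\lambda k}\Big\rceil,\qquad t_1=kt_0 .$$

Then $c/y_0\to0$, $t_0=\Omega(\ln M)$ and $y(t_1)+c=1$. By Lemma 1, the hypotheses of Lemma 2 hold. Also, $\lambda/p_0=O(c^2)=o(\Delta)$.

Let $p_*=p_0/(1+\alpha\Delta)$ and $z_*=(1-p_*)e^\lambda\in[\frac12,1)$. Take for $w$ the largest integer with $z_*^w\ge2\lambda/p_0$, so that $z_*^w\le4\lambda/p_0$.

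Consider first the run of `Teach` with no limit $n$, and let $N_i$ be the number of examples spent on coin $i$.

**Lemma 3** *There is $\tau>0$ with $Q\tau\le(1+2\alpha\Delta)Q/p_0+o(L/\lambda)$ such that, whatever the bias of coin $i$,*

$$E[e^{\lambda N_i};\ \text{coin $i$ is refuted}]\le e^{\lambda\tau}.$$

Set $n=\lceil Q\tau+(L+1)/\lambda\rceil$. By Lemma 3, the process

$$\exp\big(\lambda(N_1+\dots+N_i)-\lambda\tau i\big)\cdot\mathbf 1[\text{coins }1,\dots,i\text{ are refuted}]$$

is a nonnegative supermartingale. By the maximal inequality, the refuted coins consume $n$ or more examples with probability at most $\delta/e$. Outside this event, imposing the limit $n$ does not change the output.

We have $(1-\epsilon)^w\le z_*^w=O(c^2)$, $\ \epsilon t_1\ge1/(2c^2)$ and $\lambda(t_1-t_0)\ge3L/2$. By Lemma 2, part (2), the unlimited run accepts a coin of bias at least $\epsilon$ with probability $O(Qc^3e^{-3L/2})$. This is $o(\delta)$, because $Qc^3\le\Lambda/\ln^3M\le L$. So `Teach` fails with probability less than $\delta$.

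Finally, $\epsilon L/\lambda=(1+o(1))B(\gamma)/(1-\alpha)$ and $\epsilon/p_0=(1+\gamma)^2$. Therefore

$$\epsilon n-Q\le(1+2\alpha)\big(A(\gamma)+B(\gamma)\big)\le(1+2\alpha)(1+\alpha)^2V.$$

The last step uses (1): capping $\gamma$ at $1/\alpha$ decreases $A$, and increases $B$ by a factor of at most $(1+\alpha)^2$. Rescaling $\alpha$ gives Theorem 1.

**Proof of Lemma 1.** We have $K_t=0$ for $t\le t_0$. Since $m_t$ minimizes $\sum_{s\le t}\mathrm{kl}(r_s,\cdot)$,

$$\mathrm{kl}(r_t,m_t)\le K_t-K_{t-1}\le\mathrm{kl}(r_t,m_{t-1}).$$

For $r\ge m$, Taylor's formula gives

$$\frac{(r-m)^2}{2r}\le\mathrm{kl}(r,m)\le\frac{(r-m)^2}{2m(1-r)}.$$

Let $t>t_0$. From $y(t)-y(t-1)\le c/(t-1)$ we get

$$r_t-m_{t-1}=t(m_t-m_{t-1})\le(2+o(1))\,\epsilon c\,y(t-1),$$

which yields part (1). In part (2) we have $y(t)-y(t-1)\ge c/t$, so

$$r_t-m_t=(t-1)(m_t-m_{t-1})\ge(2-o(1))\,\epsilon c\,y(t-1).$$

Together with $r_t\le(1+o(1))\,\epsilon\,y(t-1)^2$, this yields part (2). ∎ (Lemma 1)

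**Proof of Lemma 2.** Under $P_p$, the averages $S_t/t$ form a reverse martingale of mean $p$. They ever exceed $p_0$ with probability at most $p/p_0$, which proves part (1).

Under $P_r$, the process $1-Z_t$ is a martingale, nonnegative up to time $T$. Its steps are bounded by $1$ and have variance at least $\sigma^2=p_0/2$. Given $t\le t_1$ with $h=\sigma\sqrt t\ge1$, stop it at $T$, at $t$, or on reaching $h$, whichever comes first. It reaches $h$ with probability at most $1/h$. Its final second moment is at most $h+1$, so the expected stopping time is at most $(h+1)/\sigma^2$. Thus

$$P_r[T>t]\le\frac1h+\frac{h+1}{h^2}=O(1/\sqrt{\epsilon t}),\tag{3}$$

and the final bound is trivial if $h<1$.

Up to time $t_1$, the $r_t$ are nondecreasing and at most $\epsilon$. On the event $T=t$ we have $Z_s\le0$ for $s<t$, and $0<Z_t\le1$. So for $p\le\epsilon$ the right side of (2) is at least $K_t-(\eta(\epsilon)-\eta(p_0))=K_t-O(1)$. On the event $T=\infty$, with $p=\epsilon$ and $t=t_1$, it is at least $K_{t_1}$. Hence

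$$P_p[T=t]\le O(e^{-\lambda(t-t_0)})P_r[T=t]\quad(p\le\epsilon),\qquad P_\epsilon[T=\infty]\le e^{-\lambda(t_1-t_0)}P_r[T=\infty].$$

Part (2) follows from (3), as $T$ decreases stochastically with $p$.

For part (3), let $T'=\min(T,t_1)$. When $p>\epsilon$, the quantity to be bounded is at most $E_\epsilon[e^{\lambda T'}-1]$. So for every $p$ it is at most $O(e^{\lambda t_0})$ times

$$E_r[1-e^{-\lambda T'}]\le\lambda\int_0^{1/\lambda}P_r[T'>u]\,du=O(\sqrt{\lambda/\epsilon}).$$

∎ (Lemma 2)

**Proof of Lemma 3.** Let $\Psi$ be the expectation in the statement, $p$ the bias, and $z=(1-p)e^\lambda$. If $W$ is the time of the first head, then $E[e^{\lambda\min(W,w)}]=1+(e^\lambda-1)\sum_{j<w}z^j$. By Lemma 2,

$$\Psi\le1+(e^\lambda-1)\sum_{j<w}z^j+z^w\big(\zeta-\max(0,1-p/p_0)\big).\tag{4}$$

Note also that $1-z_*=p_*(1+o(\Delta))$.

Suppose first that $L\le k$. Then $\lambda t_0\le3$ and $\zeta=O(c)=o(\Delta)$. For $p\ge p_*$, (4) gives

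$$\Psi\le1+\frac{e^\lambda-1}{1-z_*}+z_*^w\zeta\le1+\frac\lambda{p_0}(1+2\alpha\Delta).\tag{5}$$

For $p<p_*$, the last term of (4) is at most $-z^w(p_*-p)/p_0$, because $\zeta\le1-p_*/p_0$. This pays for the growth of the middle term. Indeed, $z^j-z_*^j\le jz_*^{j-1}(z/z_*)^we^\lambda(p_*-p)$ for $j<w$, so by the choice of $w$,

$$(e^\lambda-1)\sum_{j<w}(z^j-z_*^j)\le\frac{(1+o(1))\lambda}{p_*^2z_*^w}\,z^w(p_*-p)\le\frac{z^w(p_*-p)}{p_0}.$$

Thus (5) holds for all $p$, and we take $\tau=(1+2\alpha\Delta)/p_0$.

Suppose now that $L>k$. Then $M=Q$, $\ \lambda t_0\ge2$, $\ \lambda w=o(1)$ and $\zeta=o(e^{\lambda t_0})$. So $\Psi\le e^{\lambda w}(1+\zeta)\le e^{\lambda t_0}$. We take $\tau=t_0$, for which $Q\tau\le4L/(\lambda\ln M)$. ∎ (Lemma 3)

## 4 Proof of Theorem 2

Define the *surplus* of a teacher as $\epsilon u-s$, where $u$ is its unused budget and $s$ is the number of unrefuted coins among the first $Q$. Initially it is $\epsilon n-Q$. We use the following fact.

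$(*)$ *If the surplus is at most $-2$ and these $s$ coins all have bias $\epsilon$, the teacher fails with probability at least $1/2$.*

Indeed, it needs at least $s-1$ more heads to reach coin $Q+1$. A median of the binomial distribution with parameters $u,\epsilon$ is at most $\lceil\epsilon u\rceil\le s-2$ [KB80].

The next lemma, proved later, lowers the surplus at a controlled cost in probability. Asymptotic notation in this section refers to $\min(Q,L/\ln Q)\to\infty$, and is uniform over teachers.

**Lemma 4** *Fix $\beta\in(0,1/10)$ and $C\ge1$, and let $\kappa=(1-\epsilon)^{-1}(1-\beta)^{-2}$. Let $\gamma$ be such that $A=A(\gamma)$ and $B=B(\gamma)$ satisfy $1/C\le A/B\le C$. Consider a teacher about to start a new coin, with at least $\beta Q$ of the first $Q$ coins left. One of the following holds.*

1. *For some choice of the remaining biases, it fails with probability at least $e^{-20\beta L}$.*
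2. *There are $x,v\in[0,3\beta]$ with $\max(x,v)\ge\beta/2$, and biases for the next $xQ$ coins, with the following property. With probability at least $e^{-(\kappa v+o(1))L}$, the teacher refutes these coins and its surplus drops by at least $(1-\beta)(xA+vB)-o(V)$.*

Let $\alpha<1/2$, and take a teacher with initial surplus at most $(1-\epsilon-\alpha)V$. Let $\beta$ be small in terms of $\alpha$, and put $\mu=\beta^{-1/2}$ and $\rho=1-\epsilon-\alpha/2$.

We fix the biases in rounds, choosing $\gamma$ by exponential weights, as in [LW94]. Let $\bar x,\bar v$ be the sums of $x,v$ over the earlier rounds. The ratio $A(\gamma)/B(\gamma)$ takes every positive value, so we may apply Lemma 4, with $C=e^\mu$, to a $\gamma$ such that

$$A/B=e^{\mu(\bar x-\bar v)}.$$

In case (1) we stop. In case (2) we fix the biases provided and condition on the event described. The conditioned continuation is again a randomized teacher, and it does not depend on the biases still to be chosen. We also stop once $\max(\bar x,\bar v)\ge\rho$, so there are $O(1/\beta)$ rounds.

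By (1), a round multiplies $e^{\mu\bar x}+e^{\mu\bar v}$ by

$$\frac{Ae^{\mu x}+Be^{\mu v}}{A+B}\le\exp\Big(\mu e^{3\mu\beta}\,\frac{xA+vB}{V}\Big).$$

If case (1) never occurs, that sum grows from $2$ to at least $e^{\mu\rho}$. Therefore

$$\sum_{\text{rounds}}(xA+vB)\ge e^{-3\sqrt\beta}\big(\rho-\sqrt\beta\ln2\big)V.$$

For small $\beta$ the surplus has then dropped by more than $(1-\epsilon-\alpha)V+2$, and we finish with $(*)$.

In either case we have built one fixed sequence of biases on which the teacher fails with probability at least

$$\tfrac12\exp\big(-(\kappa(\rho+3\beta)+20\beta+o(1))L\big).$$

Since $\rho/(1-\epsilon)\le1-\alpha/2$, this exceeds $\delta$ for small $\beta$. This proves Theorem 2.

**Proof of Lemma 4.** We run the teacher on coins that deteriorate while they are tossed, and then show that ordinary coins produce the same runs often enough. Constants may depend on $\beta$ and $C$.

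*Parameters.* The assumption on $A/B$ gives $\gamma=\Theta(\max((\Lambda/Q)^{1/3},(\Lambda/Q)^{1/2}))$, and so $A,B=\Theta(V)$. As $M\le Q$ and $M\le\Lambda$,

$$\frac\Lambda{\gamma^2}=\Omega(M^{1/3}Q^{2/3}),\qquad(1+\gamma)^2\sqrt Q=o(V),\qquad\gamma=O\Big(\sqrt{\Lambda/M}\,(M/Q)^{1/3}\Big).\tag{6}$$

Set

$$y_0=\frac1{1+\gamma},\quad\Delta=1-y_0,\quad k=\lceil M^{1-\beta}\rceil,\quad c=\frac\Delta{\ln k},\quad t_0=\Big\lceil\frac{\beta B}{\epsilon k}\Big\rceil,\quad t_1=kt_0.$$

Then $B=\Lambda/\Delta^2$, $\ p_0t_0=\Omega(Q^\beta)$ and $\epsilon t_1=(1+o(1))\beta B$.

Number the remaining coins from $1$. Draw independent $Y_i$ from the grid $\{y_0+l\Delta/k:0\le l\le k\}$, with mass $1-\beta$ at $y_0$ and mass $\beta/k$ at each other point. We compare two worlds.

- In the *real* world, coin $i$ has bias $\epsilon Y_i^2$.
- In the *drifting* world, its $t$th toss has bias $r_t$, computed with $Y_i$ in place of $y_0$. We write $y_i(t)$ and $Z_{i,t}$ for the corresponding $y(t)$ and $Z_t$.

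Note that $y_i(t_1)=1$. By Lemma 1, every coin has $K_t\le\lambda t$, for a number $\lambda$ with $\lambda B/\epsilon=(\kappa+o(1))L$.

*A round in the drifting world.* Let $W_i$ be the time of the first head of coin $i$. Call its $t$th toss *extra* if $W_i<t\le t_1$. The round ends when the teacher accepts. It also ends at a refutation, if by then $\lfloor\beta Q\rfloor$ coins have been refuted or at least $t_1$ extra tosses have been made.

Let $j$ be the number of coins in the round and $U\le2t_1$ the number of extra tosses. Let $T_i$ be the number of tosses of coin $i$, truncated at $t_1$. Call coin $i$ *marked* if $T_i>t_0$ or if it is accepted. We claim that, with probability at least $1/2$, the following all hold.

(a) $\epsilon Y_i^2W_i\le3\ln Q$, and hence $W_i=o(t_0)$, for all $i\le j$.

(b) $\epsilon\sum_{i\le j}W_i\ge j+(1-\beta)jA/Q-o(V)$.

(c) $\sum_{i\text{ marked}}\max_{t\le T_i}|Z_{i,t}|=O(k\ln Q+\sqrt{kB})$.

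Up to time $t_0$, $W_i$ agrees with a geometric variable of parameter $\epsilon Y_i^2$. A union bound gives (a) with probability $1-o(1)$. Multiplied by $\epsilon$, these geometric variables are i.i.d., with mean at least $1+(1-\beta)A/Q$ and variance at most $2(1+\gamma)^4$. Kolmogorov's inequality and (6) give (b) with probability $0.9-o(1)$.

For (c), list the extra tosses in the order they are made and subtract their biases. Padded with zeros, these are $2t_1$ martingale differences, each of conditional variance at most $2\epsilon$. Cut the list into $2k$ blocks of length $t_0$. By Doob's inequality, the partial sums have expected oscillation $O(\sqrt{\epsilon t_0})$ on each block. So with probability $0.9$ the oscillations add up to $O(k\sqrt{\epsilon t_0})=O(\sqrt{kB})$.

Under (a), a coin with $T_i>t_0$ has at least $t_0/2$ extra tosses. Hence there are at most $4k+1$ marked coins, and each block meets at most four of them. Also, $|Z_{i,t}|\le3\ln Q$ for $t\le W_i$. This gives (c) and proves the claim.

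*Passing to the real world.* An *outcome* consists of $Y_1,\dots,Y_j$ and the transcript of tosses and decisions in the round. Call it *good* if it can occur together with (a)–(c). Map each good outcome to a real-world outcome with the same transcript, replacing $Y_i$ by

- $Y_i'=Y_i$, if coin $i$ is not marked;
- $Y_i'=1$, if it is accepted;
- the least grid point $Y'_i\ge y_i(T_i)$, otherwise.

The teacher's decisions, the unmarked coins, and all tosses after the $t_1$th of a coin contribute the same factors to both likelihoods. All biases lie in $[p_0,\epsilon(1+2c)]$, where $\eta$ varies by $O(\gamma)$. The total variation of $\eta(r_t)$ is also $O(\gamma)$. Moreover, $\mathrm{kl}(m,p)\le(p-m)^2/(p(1-p))$. So by (2), the log-ratio of the drifting to the real likelihood of the transcript is at most

$$\sum_{i\text{ marked}}\Big(\lambda T_i+8\epsilon T_i\big(Y_i'-y_i(T_i)\big)^2+O(\gamma)\max_{t\le T_i}|Z_{i,t}|\Big).$$

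Put $v=\epsilon U/B\le3\beta$. By (a), the first terms add up to at most $\lambda U+o(\lambda t_1)=(\kappa v+o(1))L$.

The second terms of the refuted coins add up to $O(\epsilon t_1\Delta^2/k^2)=O(\Lambda/k^2)=o(L)$. For an accepted coin with $T_i\ge1$ we have $1-y_i(T_i)\le c\ln(t_1/T_i)$. Its second term is thus at most $8\epsilon c^2t_1\le8\beta L$.

By (c), the third terms add up to $O(\gamma k\ln Q+(1+\gamma)\sqrt{k\Lambda})$. Using (6) and $(M/Q)^{1/3}\ln Q=O(\ln M)$, this is $O(\Lambda M^{-\beta/2})=o(L)$.

Changing the $Y_i$ multiplies their prior probability by at least $(\beta/k)^{4k+1}$. The transcript determines the marks, so each image has at most $(k+1)^{4k+1}$ preimages. Together these cost a factor $e^{O(k\ln k)}=e^{o(L)}$.

*Conclusion.* Suppose that the good outcomes ending in acceptance have drifting probability at least $1/4$. In their images a coin of bias $\epsilon$ is accepted. As $\kappa<2.5$, the images have real probability at least $e^{-20\beta L}$. Averaging over the $Y_i$ gives fixed biases for case (1).

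Otherwise, the good outcomes ending in refutation have probability at least $1/4$. Let $x=j/Q$, and round $v$ down to a multiple of $1/Q$. Some pair $(x,v)$ has probability at least $1/(4Q^2)$. This is $e^{-o(L)}$, by the assumption $L/\ln Q\to\infty$. The rule ending the round gives $\max(x,v)\ge\beta/2$. By (b), the surplus in these transcripts drops by at least

$$\epsilon\sum_{i\le j}W_i+\epsilon U-j\ge(1-\beta)xA+vB-o(V).$$

Passing to the images and averaging over the $Y_i$ gives case (2). ∎ (Lemma 4)

## 5 Proof of Theorem 3

**Lower bound.** Fix $b$ with $1/2<b<\min(2/3,(1+a)/2)$, and then $b'$ with $\max(b,1-a)<b'<2-2b$. Put

$$R=Q^b,\qquad d=\lceil Q^{b'}\rceil,\qquad g=4R/Q,\qquad p=\epsilon/(1+g).$$

Take a teacher with $\epsilon n\le Q+R$. By adding idle tosses, we may assume that $\epsilon n\ge Q$ and that it uses its whole budget before accepting.

Let $P^j$ be the law of the run when the coins before $j$ have bias $p$ and coins $j,\dots,Q$ have bias $\epsilon$. Let $P=P^{Q+1}$.

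By Kolmogorov's inequality, with $P$-probability $1-o(1)$ we have $\epsilon(W_1+\dots+W_i)\ge i(1+g)-R/2$ for all $i\le Q$. The surplus after $i$ refutations is then at most $3R/2-ig$, which is at most $-R/2$ for $i\ge Q/2$. If the budget ends before $Q/2$ refutations, the surplus is at most $-Q/2$. So there is a first moment $\nu$ at which the surplus is at most $-2$, and the coin $I$ pending at that moment has $I\le Q/2+2$.

The surplus at $\nu$ exceeds $-3$, and a refutation raises it by $1$. Hence, if $I-d<j\le I$, the number of tosses from the start of coin $j$ to $\nu$ is at most $(3R/2+3+d)/\epsilon\le2d/\epsilon$.

Under $P$, the tosses up to $\nu$ are a prefix of an i.i.d. sequence of length $n$ and bias $p$. On a window of $u\le2d/\epsilon$ tosses with $S$ heads, the log-likelihood ratio of bias $\epsilon$ to bias $p$ is

$$-u\,\mathrm{kl}(p,\epsilon)+(\eta(\epsilon)-\eta(p))(S-pu).$$

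Apply Bernstein's maximal inequality to $O(Q)$ blocks of length $\lceil2d/\epsilon\rceil$. With probability $1-o(1)$, this expression is $O(g^2d+g\sqrt{d\ln Q})=o(1)$ for all windows at once.

At most $Q/d$ intervals of length $d$ cover the possible values of $I$. So there is a fixed $j$ such that, with $P$-probability at least $d/(2Q)$, the moment $\nu$ occurs, $I\ge j$, and the history up to $\nu$ has $dP^j/dP\ge1/2$. By $(*)$, the teacher fails under $P^j$ with probability at least $d/(8Q)>Q^{-a}$.

**Upper bound.** For $a\ge1/3$ it follows from Theorem 1. For $a<1/3$ we use another teacher, which starts auditing only when its delay passes a random level. We first describe it with no limit on the sample size.

Let $\ell=\ln Q$ and $w=\lceil3\ell/\epsilon\rceil$. The teacher accepts any coin with no head in its first $w$ tosses. Any other coin is refuted at its first head, unless it is selected for an audit as follows.

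The coins are divided into $O(\ell)$ phases. If $s$ of the first $Q$ coins remain and $q=\lfloor s/2\rfloor\ge1/\delta$, the next $q$ coins form a phase. The last $O(1/\delta)$ coins are never audited. Within a phase, let

$$\gamma=(q\delta)^{-1/2}\le1,\qquad\xi_i=\epsilon\min(W_i,w)-1-\gamma,$$

and let $D_i$ be the partial sums of the $\xi_i$ from the start of the phase.

Draw $H$ uniformly from $[0,\ell^6\gamma q]$. An *alarm* rings the first time that $D_i>H$. Each later coin of the phase is selected with probability $\gamma/\ell$. After its first head, a selected coin is accepted or refuted by an audit with

$$c=0,\qquad p_0=\frac\epsilon{1+\gamma/2},\qquad t_0=t_1=\Big\lceil\frac{54\ell}{\epsilon\gamma^2}\Big\rceil.$$

By the Chernoff bound, some coin of bias at least $\epsilon$ is accepted with probability $O(Q^{-2})=o(\delta)$.

Draw in advance, for every coin, $W_i$, the selection bit and the result of the audit. These are independent of each other and of $H$. Call a coin a *winner* if its selection bit is set and its audit accepts. We claim that, with probability $1-o(\delta)$, every phase has the following properties.

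(i) The refuting audits use at most $q/(2\epsilon)$ examples in total.

(ii) Every interval of coins with $\sum\xi_i\ge\ell^4/\gamma$ contains a winner.

(iii) If $\max_iD_i>H$, then $\max_iD_i\ge H+2\ell^4/\gamma$.

For (i), apply Lemma 2, part (3), with $\lambda=1/t_1$. The total length $N$ of the refuting audits satisfies $E[e^{N/t_1}]\le\exp(O(q\gamma^2/\ell^{3/2}))$. On the other hand, $q/(2\epsilon t_1)\ge q\gamma^2/(110\ell)$ and $q\gamma^2=Q^a$. So Markov's inequality suffices.

For (ii), let $g_i=\max(0,1-p_i/p_0)$. By Lemma 2, part (1), coin $i$ is a winner with probability at least $\gamma g_i/\ell$. We have $|\xi_i|\le4\ell$ and

$$E[\xi_i]\le\min(\epsilon/p_i,4\ell)-1-\gamma\le-\gamma/2+8\ell g_i,$$

as is seen by treating $g_i\le1/2$ and $g_i>1/2$ separately. With $\theta=\gamma/(32\ell^2)$, this gives $E[e^{\theta\xi_i}]\le1+\gamma g_i/(4\ell)$. Hence $E[e^{\theta\xi_i};\ i\text{ is not a winner}]\le1$. A given interval therefore violates (ii) with probability at most $e^{-\ell^2/32}$, and there are at most $Q^2$ intervals.

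Property (iii) fails in a given phase with probability at most $2\ell^4/(\ell^6\gamma^2q)=2\delta/\ell^2$. This proves the claim.

Assume (i)–(iii). A phase with no alarm uses at most $(q+O(\ell^6\gamma q))/\epsilon$ examples. If the alarm rings, then $D_i\le H+4\ell$ at that point. By (iii) and (ii), a later coin of the same phase is a winner, and up to the first such coin $D_i\le H+8\ell+\ell^4/\gamma$. The teacher stops by then. In this last phase it has used at most

$$\frac{q+O(\ell^6\gamma q)}\epsilon+\frac q{2\epsilon}+t_1\le\frac{s+O(\ell^6\gamma q)}\epsilon$$

examples, because $\epsilon t_1=O(\ell q\delta)\le q/2$ and $2q\le s$.

The values $\gamma q=\sqrt{q/\delta}$ decrease geometrically over the phases, and the final coins use $O(\ell/(\delta\epsilon))$ examples. So with probability $1-o(\delta)$ the whole run uses at most

$$\frac{Q+O(\ell^6\sqrt{Q/\delta})}\epsilon$$

examples. Stopping the teacher at this limit completes the proof of Theorem 3.

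## 6 Final Remarks

For $Q\to\infty$, Theorems 1 and 2 show that a teacher can work with $(1+o(1))Q/\epsilon$ examples if and only if $\ln\frac1\delta=o(Q/\ln^2Q)$. At higher confidence, teachers lose more than a constant factor. For $\delta=e^{-Q}$ they need $\Theta(Q\ln^2Q/\epsilon)$ examples, while Littlestone's conversion needs $O(Q/\epsilon)$.

The upper bounds also hold for learners that are randomized or ask Membership queries, provided that the bound $Q$ always holds, since the reduction to coins is unchanged. Unlike the algorithm of [Gav08], our teachers are given $Q$. Our lower bounds concern the worst-case sample size of teachers, and do not imply that the expected bound of [Gav08] is tight.

Two gaps remain. For fixed $\epsilon$, Theorems 1 and 2 differ by a factor $1-\epsilon$ in the excess. For $\delta=Q^{-a}$, we determine the exponent of the excess but not its lower-order factors.
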